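# Universality of Capacity-Achieving Inputs for Fading Channels with Receiver Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an average power constraint, the capacity-achieving input of a fading channel is Gaussian if the receiver knows the channel state. In the standard single-antenna models with imperfect knowledge, its amplitude is discrete. We show that no classification of this kind extends to general side information, even with Gaussian noise and the usual power constraint.

For single-antenna channels, we prove that every circularly symmetric probability measure whose support is compact and excludes the origin is the unique capacity-achieving measure for some sub-Gaussian fading law and some side information. For the i.i.d. Rayleigh channel, with any numbers of antennas and any power, we prove a local version. On any spherical shell there is a nonempty weak\* open set of phase-invariant measures, each of which is the restriction of the capacity-achieving measure for some side information. This side information can be taken to be perfect with probability arbitrarily close to one. In particular, singular continuous amplitudes occur on the shell, and so do supports that have interior points without filling the input space. Both results rest on an exact construction in which side information acts as a prescribed small smooth cost function.

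# 1 Introduction

We study which input measures can achieve the capacity of a fading channel with side information at the receiver. Fozunbal, McLaughlin, and Schafer [1] set up a framework for such channels in which the side information is an arbitrary family of conditional laws of the channel state. They treated existence, uniqueness, and the Kuhn-Tucker conditions, and applied their results to multiple antenna channels in [2]. On the shape of the optimal measure, they stated an alternative: if the Kuhn-Tucker function is analytic, then the support either has no interior point or is the whole input space.

For particular models much more is known. With full channel state information (CSI) the optimal input is Gaussian [3]. Arguments based on analyticity, going back to Smith [4], give a discrete amplitude for noncoherent Rayleigh fading and for several Rician and phase noise models, e.g., [5], [6], [7], and [8]. Bounds on the number of mass points are also available [9]. For conditionally Gaussian vector channels, there are results on sparsity and boundedness of the support [10], [11]. Additive noise channels are treated in [12], and [13] is a survey. These results suggest that imperfect CSI forces a thin support. However, those that concern fading assume a special form for the receiver's uncertainty, or a regularity condition on the channel. To our knowledge, the possible shapes of the optimal measure in the generality of [1] have not been determined.

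We show that they are far more varied than these examples indicate. A unique optimal input is necessarily invariant under a common phase rotation. For one transmit and one receive antenna, and among measures with compact support not containing the origin, this is the only restriction (Theorem 4.1). The fading law in that theorem depends on the measure. We then fix the fading law to be i.i.d. Rayleigh, with any numbers of antennas, and vary only the side information. On a given shell, the optimal input then ranges over a nonempty weak\* open set of phase-invariant measures (Theorem 4.2). In particular, the alternative of [1] fails for Rayleigh fading once the analyticity hypothesis is removed.

It is known that an input can be made optimal by tailoring the cost function to it [14]. Here the cost is the power and cannot be changed. Our main tool, Theorem 3.1, shows that side information can take its place. Without changing the fading law, it adds a prescribed small function of Gevrey class to the Kuhn-Tucker function, exactly and for all phase-invariant inputs at once. The closest technique we know is that of Lara Benitez [15], who constructs two incongruent laws with the same MMSE curve in Gaussian noise. That work also generates oscillations from three collinear atoms and measures them in a Fourier norm of Gevrey type. It proceeds by approximate cancellation and iteration, and does not concern capacity. We use the linearity of the mutual information in the law of the side information [1, Prop. 3.2], which permits an exact deconvolution.

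The paper is arranged as follows. Section 2 fixes the model. Section 3 constructs the side information that we need and proves a stability estimate for the Gaussian input. Section 4 contains the two main theorems, and Section 5 lists some open questions. Appendix A collects the facts we use on continuity, Kuhn-Tucker conditions, and Gevrey functions.

# 2 Setup

Let $X=\mathbb C^n$ and $Y=\mathbb C^m$. The channel is memoryless and is given by
$$y=Hx+z,\qquad z\sim\mathcal{CN}(0,I_m).$$
The receiver observes $y$ and a side information variable $v$ with law $R$. Given $v$, the state $H\in\mathbb C^{m\times n}$ has law $Q_v$. The input $x$, the noise $z$, and the pair $(H,v)$ are independent. The *fading law* is $\mu_R=\int Q_v\,dR$, and it always has a finite second moment. Matrix norms are Frobenius norms and logarithms are natural.

For a law $Q$ of $H$, let $W_Q(\cdot|x)$ be the law of $y$ given $x$, and let $PW_Q$ be the output law for an input measure $P$. Their densities are $f_Q(y|x)$ and $f_{P,Q}(y)$. Define
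$$D_{P,Q}(x)=D\big(W_Q(\cdot|x)\,\|\,PW_Q\big),\qquad D_{P,R}(x)=\int D_{P,Q_v}(x)\,dR,\qquad I(P|R)=\int D_{P,R}\,dP .$$
For $\Gamma>0$, let $\mathscr P_\Gamma$ be the set of probability measures on $X$ with $\int\|x\|^2dP\le\Gamma$. It is weak\* compact, where weak\* convergence is tested against bounded continuous functions on $X$. The capacity is the maximum of $I(P|R)$ over $\mathscr P_\Gamma$ [1, Sec. 4.1], and a maximizer is called a *capacity-achieving measure*.

It is convenient to let $R$ be any finite positive measure. We then call $R$, together with its family $(Q_v)$, a *structure*. Structures are added by taking the disjoint union of their parameter spaces, and $\mu_R$, $D_{P,R}$, and $I(P|R)$ are additive. Dividing a structure by its total mass gives a channel with the same maximizers.

For a measure $\mu$ on $\mathbb C^{m\times n}$, let $R[\mu]$ be the structure of full CSI, in which $v$ is distributed according to $\mu$ and $Q_v=\delta_v$. Let $\mu_0$ be the i.i.d. Rayleigh law, with independent $\mathcal{CN}(0,1)$ entries, and put $R_0=R[\mu_0]$. We write $P_G=\mathcal{CN}(0,\frac{\Gamma}{n}I_n)$.

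A measure or function on $X$ is *phase-invariant* if it is unchanged by every rotation $x\mapsto e^{i\phi}x$. For $n=1$ this is circular symmetry. Rotating the output shows that $I(P|R)$ is unchanged when $P$ is rotated, and that $D_{P,R}$ is phase-invariant if $P$ is.

An *open shell* is a set $\{r_1<\|x\|<r_2\}$ with $0<r_1<r_2<\infty$, and a *closed shell* is the closure of one. For a closed shell $K$, let $\mathcal G(K,L)$ be the set of real, smooth, phase-invariant functions supported in $K$ that satisfy
$$|\partial^{\mathbf j}f|\le L^{|\mathbf j|+1}(\mathbf j!)^{5/4}\qquad\text{for every multi-index }\mathbf j. \tag{1}$$
Derivatives refer to $X\cong\mathbb R^{2n}$, and $\|f\|_1$ is the Lebesgue $L^1$ norm. Points of the complexification of $\mathbb R^{2n}$ are written $\xi+i\eta$. The letters $C$ and $c$ denote positive constants that may change from line to line.

# 3 An analytical treatment of side information

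This section develops three tools. Subsections 3.1 to 3.3 show how side information can reproduce a cost function. Subsection 3.4 is needed only for single-antenna channels, and Subsection 3.5 only for Rayleigh channels.

## 3.1 Finite lists of states

Suppose the receiver knows that $H$ is one of $H_0,\dots,H_N$, with positive weights $p_0,\dots,p_N$. Thus $Q=|p|^{-1}\sum_ip_i\delta_{H_i}$, where $|p|=\sum_i p_i$. Let $\ell_i(y)$ be the density of $H_ix+z$, and let $q_i(y)$ be its average over $x\sim P$. For $r\in(0,\infty)^{N+1}$ put
$$\Phi(r)=\sum_i r_i\log\frac{r_0+\dots+r_N}{r_i},\qquad \Phi_p(r)=\Phi(p_0r_0,\dots,p_Nr_N).$$

**Lemma 3.1.** *For every $P$ with finite second moment,*
$$|p|\,D_{P,Q}(x)=\sum_ip_iD_{P,\delta_{H_i}}(x)+\int\big[\Phi_p(\ell)-\ell\cdot\nabla\Phi_p(q)\big]\,dy. \tag{2}$$

*Proof.* We have $\partial_i\Phi_p(q)=p_i\log\big(\sum_jp_jq_j/(p_iq_i)\big)$. Hence the integrand equals
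$$\sum_ip_i\ell_i\left[\log\frac{\sum_jp_j\ell_j}{\sum_jp_jq_j}-\log\frac{\ell_i}{q_i}\right],$$
and integrating gives (2). □

We now choose the lists. Let $k=n^2$, and fix $\omega_1,\dots,\omega_k\in\mathbb C^n$ such that the matrices $\omega_j\omega_j^*$ form a basis of the Hermitian matrices. Put
$$\Sigma(x)=\big(|\omega_1^*x|^2,\dots,|\omega_k^*x|^2\big).$$
Fix a unit vector $\mathbf e\in\mathbb C^m$. For a matrix $M$ in the unit ball of $\mathbb C^{m\times n}$ and a frequency $\tau\in\mathbb R^k$, set
$$E_0=iM,\qquad E_j=\mathbf e\,\omega_j^*\quad(1\le j\le k),\qquad d=(1+|\tau|)^{1/6}.$$
The list consists of the center $H_0=M$ and the $N=2k+2$ matrices $M\pm dE_j$, $0\le j\le k$. The weights are $p_i=e^{a_i}$, where $a_0=0$ and $a=(a_1,\dots,a_N)\in\mathbb R^N$. Call the resulting law $Q_{\tau,M,a}$. We write $dM$ for the uniform probability measure on the unit ball.

Let $a_j^\pm$ be the coordinate of $a$ attached to $M\pm dE_j$. Introduce linear coordinates $(\sigma,u)\in\mathbb R^{k+1}\times\mathbb R^{k+1}$ on $\mathbb R^N$ by
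$$a_j^\pm=-d^2\sigma_j\pm d\,u_j,\qquad 0\le j\le k .$$
These lists have two useful properties. First, at $y=Mx+z$ the vector $(\log(\ell_i/\ell_0))_{i=1}^N$ has coordinates
$$\sigma_j=\|E_jx\|^2,\qquad u_j=2\operatorname{Re}(z^*E_jx). \tag{3}$$
In particular $(\sigma_1,\dots,\sigma_k)=\Sigma(x)$, whatever the noise is.

Second, the matrices $M\pm dE_0=(1\pm id)M$ differ by a scalar factor of modulus one. They therefore give the same output density when $P$ is phase-invariant. For such $P$,
$$\text{the vector }(\log(q_i/q_0))_{i=1}^N\text{ has }u_0=0\text{ for every }y. \tag{4}$$

## 3.2 Deconvolution of the entropy

We next find signed weights on $a$ under which the entropy $\Phi_p$ averages to a prescribed function. Define
$$F_\tau(a)=u_0^2\exp\Big(-|\sigma|^2-|u|^2+i\sum_{j=1}^k\tau_j\sigma_j\Big),\qquad g_\tau(a)=\exp\Big(-\frac{|a|^2}{4d^4}\Big).$$

**Lemma 3.2.** *There is a continuous complex function $w_\tau(a)$ of $(\tau,a)$ such that*
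$$|w_\tau(a)|\le Ce^{C|\tau|^{7/10}}g_\tau(a), \tag{5}$$
$$\int w_\tau(a)\,p_i\,da=0\qquad(0\le i\le N), \tag{6}$$
$$\int w_\tau(a)\,\Phi_p(r)\,da=r_0F_\tau\Big(\log\frac{r_1}{r_0},\dots,\log\frac{r_N}{r_0}\Big). \tag{7}$$

*Proof.* Start from the identity $r\log r-r=\int_0^\infty(e^{-tr}-1+rte^{-t})t^{-2}dt$ for $r>0$. Together with inclusion-exclusion, it gives
$$\Phi(r)=\sum_{\substack{S\subseteq\{0,\dots,N\}\\|S|\ge2}}(-1)^{|S|}\int_0^\infty\prod_{i\in S}(1-e^{-tr_i})\frac{dt}{t^2}.$$
Let $\varphi_S(a)$ be the term indexed by $S$, evaluated at $r_i=e^{a_i}$. Let $\varphi$ be the term with $S=\{0,\dots,N\}$. Every $|\varphi_S|$ is at most a term with $|S|=2$, and hence at most $|p|\log2$.

For $0<\operatorname{Re}\theta<1$, let $G(\theta)=\int_0^\infty(1-e^{-t})t^{-\theta-1}dt$. This is minus Euler's gamma function at $-\theta$. So $1/G$ is entire, vanishes at $0$, and is bounded by $C\exp(|\theta|^{21/20})$. For $\theta\in\mathbb C^N$ put $\theta_0=1-\theta_1-\dots-\theta_N$ and
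$$\Psi(\theta)=-\prod_{i=0}^N\frac1{G(\theta_i)}.$$
If $\theta_0,\dots,\theta_N$ all have positive real part, integration first in $a$ and then in $t$ gives the absolutely convergent formula
$$\int\varphi(a)e^{-\theta\cdot a}da=\frac1{\Psi(\theta)}. \tag{8}$$

Let $\hat F_\tau(\theta)=\int F_\tau(a)e^{-\theta\cdot a}da$, and define
$$w_\tau(a)=(2\pi)^{-N}\int\hat F_\tau(\theta)\Psi(\theta)e^{-\theta\cdot a}\,d(\operatorname{Im}\theta).$$
The integrand is entire and has Gaussian decay in $\operatorname{Im}\theta$. The value therefore does not depend on $\operatorname{Re}\theta$.

*Proof of (5).* Write $\theta\cdot a=\zeta\cdot\sigma+\zeta'\cdot u$, so that $|\theta|\le|\zeta|/d^2+|\zeta'|/d$. Put $\tau_0=0$. The Jacobians of the changes of variables in $a$ and in $\theta$ cancel, and we obtain
$$w_\tau(a)=C\int\Big(\frac12+\frac{\zeta_0'^2}{4}\Big)\exp\Big(\sum_j\frac{(\zeta_j-i\tau_j)^2+\zeta_j'^2}{4}-\zeta\cdot\sigma-\zeta'\cdot u\Big)\Psi(\theta)\,d(\operatorname{Im}\zeta)\,d(\operatorname{Im}\zeta').$$
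Integrate along $\zeta=i\tau+2\sigma+it$ and $\zeta'=2u+it'$, with $t,t'$ real. On this contour the exponential has modulus $\exp(-|\sigma|^2-|u|^2-\frac14|t|^2-\frac14|t'|^2)$. Since $|\tau|/d^2\le|\tau|^{2/3}$, we also have
$$|\Psi(\theta)|\le C\exp\Big(C|\tau|^{7/10}+C(|\sigma|+|u|+|t|+|t'|)^{21/20}\Big).$$
It follows that $|w_\tau(a)|\le Ce^{C|\tau|^{7/10}}e^{-(|\sigma|^2+|u|^2)/2}$. This proves (5), because $|a|^2\le2d^4(|\sigma|^2+|u|^2)$.

*Proof of (6).* By Fourier inversion, $\int w_\tau(a)e^{\theta\cdot a}da=\hat F_\tau(\theta)\Psi(\theta)$ for every $\theta$. This transform vanishes on each hyperplane $\theta_i=0$, $0\le i\le N$. The origin and the unit vectors lie on these hyperplanes, which gives (6).

*Proof of (7).* By homogeneity we may take $r_0=1$ and $r_i=e^{b_i}$. Choose $\operatorname{Re}\theta_i=1/(N+1)$ in the definition of $w_\tau$. Then (8) and Fubini's theorem give
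$$\int w_\tau(a)\varphi(a+b)\,da=F_\tau(b).$$
The other terms contribute nothing. If some $i\ge1$ is not in $S$, then $\varphi_S$ does not depend on $a_i$, while $\int w_\tau\,da_i=0$ because the transform vanishes on $\theta_i=0$. If $0\notin S$, then $\varphi_S(a+t\mathbf 1)=e^t\varphi_S(a)$ with $\mathbf 1=(1,\dots,1)$, while $\int w_\tau(a+t\mathbf 1)e^tdt=0$ because the transform vanishes on $\theta_0=0$. □

With $u$ as in (3), define
$$\Omega(x)=\int\exp\Big(-\sum_{j=0}^k\|E_jx\|^4\Big)\,\mathbb E\big[u_0^2e^{-|u|^2}\big]\,dM .$$
This function is independent of $\tau$, phase-invariant, zero at the origin, and positive elsewhere. It is real analytic, since $|\exp(-\sum_j u_j^2)|\le e^{C\|\eta\|^2\|z\|^2}$ at $x=\xi+i\eta$.

**Proposition 3.1.** *For every phase-invariant $P$ with finite second moment,*
$$\iint w_\tau(a)\,|p|\,D_{P,Q_{\tau,M,a}}(x)\,da\,dM=\Omega(x)\,e^{i\tau\cdot\Sigma(x)}. \tag{9}$$
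*Moreover, $\int w_\tau(a)|p|\,Q_{\tau,M,a}\,da$ is the zero measure.*

*Proof.* Integrate (2) against $w_\tau$. For fixed $\tau$ and $P$, both terms of the integrand in (2) are bounded by $C(1+|a|+\|y\|^2)\sum_ip_i\ell_i$, by (18) in Appendix A. So Fubini's theorem applies.

The first sum in (2) disappears by (6). The right-hand side of (7) vanishes to second order where $u_0=0$. Differentiating (7) and using (4), we get $\int w_\tau\nabla\Phi_p(q)\,da=0$ for every $y$. What remains is
$$\int\ell_0\,F_\tau\big((\log(\ell_i/\ell_0))_i\big)\,dy .$$
By (3), its average over $M$ is the right-hand side of (9). The last assertion is (6). □

## 3.3 Side information as a cost function

The weights $w_\tau$ are not positive, so we superpose them on a fixed positive structure. Let $R_*$ have parameter $v=(\tau,M,a)$, laws $Q_{\tau,M,a}$, and measure
$$dR_*=c_*\,e^{-|\tau|^{3/4}}g_\tau(a)\,|p|\,da\,dM\,d\tau .$$
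We have
$$\int g_\tau(a)|p|(1+|a|)\,da\le Ce^{2d^4},\qquad d^4=(1+|\tau|)^{2/3}, \tag{10}$$
so $R_*$ is finite.

For fixed $\tau$, each $H_i$ is a translate of $M$, or a multiple of $M$ by a scalar of modulus at least one. Under $dM$ it has density at most $C$ and norm at most $Cd$, so its law is at most $Ce^{Cd^2}\mu_0$. By (10), we can therefore fix $c_*>0$ so that
$$\mu_*:=\mu_{R_*}\le\mu_0 .$$

**Theorem 3.1 (Synthesis of a cost).** *Let $K$ be a closed shell, $L\ge1$, and $0<\alpha<1$. There is a constant $C_1$ with the following property. If $f\in\mathcal G(K,L)$ and $\varepsilon\ge C_1\|f\|_1^\alpha$, then there is a structure $R^f\le2\varepsilon R_*$, with the same laws $Q_{\tau,M,a}$ and with fading law $\varepsilon\mu_*$, such that*
$$D_{P,R^f}(x)=\varepsilon D_{P,R_*}(x)+f(x)$$
*for all $x\in X$ and all phase-invariant $P$ with finite second moment.*

*Proof.* Identify the Hermitian matrices with $\mathbb R^k$ through $A\mapsto(\omega_j^*A\omega_j)_j$, so that $\Sigma(x)$ corresponds to $xx^*$. Let $\mathcal O$ be the open set of Hermitian matrices whose largest eigenvalue is positive and simple. For $A\in\mathcal O$, let $x(A)$ be a corresponding eigenvector whose squared norm is that eigenvalue. It is determined up to phase, and locally it can be chosen real analytic in $A$.

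Take a Gevrey cutoff $\chi_1$, compactly supported in $\mathcal O$ and equal to $1$ on $\Sigma(K)$. Put
$$\tilde f(A)=\chi_1(A)\,(f/\Omega)(x(A)).$$
Then $f(x)=\Omega(x)\tilde f(\Sigma(x))$ for all $x$. The function $\tilde f$ satisfies (1) with a constant depending only on $K$ and $L$, and $\|\tilde f\|_1\le C\|f\|_\infty$. Apply (21) of Appendix A to $f$ and to $\tilde f$, each time with exponent $\sqrt\alpha$. This gives
$$\tilde f(A)=\int h(\tau)e^{i\tau\cdot A}d\tau,\qquad|h(\tau)|\le C\|f\|_1^\alpha\,e^{-c|\tau|^{4/5}}.$$

Now define
$$dR^f=\varepsilon\,dR_*+\operatorname{Re}\big(h(\tau)w_\tau(a)\big)\,|p|\,da\,dM\,d\tau .$$
Since $4/5$ exceeds both $3/4$ and $7/10$, (5) shows that the second term is bounded in absolute value by $C_1\|f\|_1^\alpha\,dR_*$. Hence $0\le R^f\le2\varepsilon R_*$. The remaining assertions follow by integrating Proposition 3.1 against $h$ and taking real parts. □

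To apply this theorem, we need to know that $R_*$ itself contributes an analytic function.

**Lemma 3.3.** *There are $\eta_0>0$ and $C$ such that, for all $P\in\mathscr P_\Gamma$ and $R\in\{R_0,R[\mu_*],R_*\}$, the function $D_{P,R}$ extends holomorphically to a neighborhood of the strip $\|\eta\|\le\eta_0$, where*
$$|D_{P,R}(\xi+i\eta)|\le Ce^{\|\xi\|^2}. \tag{11}$$

*Proof.* Write $D_{P,Q}(x)=A_{P,Q}(x)-\mathsf h(f_Q(\cdot|x))$. Here $\mathsf h$ is differential entropy and $A_{P,Q}(x)=-\int f_Q(y|x)\log f_{P,Q}(y)\,dy$.

At $x=\xi+i\eta$ the Gaussian kernel has modulus $\pi^{-m}e^{-\|y-H\xi\|^2+\|H\eta\|^2}$. By (18), and because increasing functions of $\|H\|$ are positively correlated,
$$|A_{P,Q}(\xi+i\eta)|\le C(1+\|\xi\|^2)\int(1+\|H\|^2)e^{\|H\|^2/4}dQ\qquad(\|\eta\|\le\tfrac12).$$
This is integrable with respect to $R$, since $\mu_R\le\mu_0$. With full CSI the entropy term is constant, so only $R_*$ needs further work.

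For a list, $|p|\,\mathsf h(f_Q(\cdot|x))=|p|\,m\log(\pi e)+\Phi(p)-\int\Phi_p(\ell)\,dy$. Only the last term depends on $x$. Let $\Lambda=\Lambda^{(i)}$ be the vector $(\log(\ell_l/\ell_0))_l$ at $y=H_ix+z$, with $\Lambda_0=0$. Put $\psi_i(a)=\log\sum_le^{a_l}-a_i$. A translation in $a$ gives
$$\int g_\tau(a)\int\Phi_p(\ell)\,dy\,da=\sum_i\mathbb E\int g_\tau(a-\Lambda)\,e^{a_i-\Lambda_i}\,\psi_i(a)\,da. \tag{12}$$

The entries $\Lambda_l=\|z+(H_i-H_0)x\|^2-\|z+(H_i-H_l)x\|^2$ are polynomials in the real coordinates of $x$. For $\|\eta\|\le1$ they satisfy
$$|\operatorname{Im}\Lambda|\le C\|\eta\|(d^2\|\xi\|+d\|z\|),\qquad|\operatorname{Re}\Lambda|\le Cd^2(1+\|\xi\|^2+\|z\|^2).$$
Consequently,
$$|g_\tau(a-\Lambda)|\le g_\tau(a-\operatorname{Re}\Lambda)\,e^{C\|\eta\|^2(\|\xi\|^2+\|z\|^2)},$$
with $C$ independent of $\tau$. Also $0\le\psi_i(a)\le C(1+|a|)$. Translate back by $\operatorname{Re}\Lambda$ and use (10). For a small $\eta_0$ independent of $\tau$, the right-hand side of (12) is then holomorphic near the strip and bounded by $Ce^{3d^4}e^{\|\xi\|^2}$. This bound is integrable against $e^{-|\tau|^{3/4}}d\tau$. □

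## 3.4 Rarely active states

In this subsection $m=n=1$, and phase-invariant functions are written as functions of $s=|x|^2$. Theorem 3.1 makes only small changes. We now construct structures that make large ones, approximately, and with a limit that does not depend on $P$.

For $\beta>0$ and $\lambda\ge2$, put $q=e^{-\beta\lambda^2}$ and
$$Q=\frac{\delta_0+q\,\mathcal N(0,\lambda^2/2)}{1+q},$$
where the Gaussian law is on the real axis of $\mathbb C$. Let $R_{\beta,\lambda}$ be the structure with the single law $Q$ and total mass $(1+q)/(q\log\lambda)$. This channel is rarely active. The receiver recognizes the active state when the output exceeds a threshold, and it then gains about $\log\lambda$ nats about the phase of the input.

**Lemma 3.4.** *Let $P$ be circularly symmetric, with compact support not containing $0$, and fix $\beta>0$. Then $D_{P,R_{\beta,\lambda}}(s)$ extends holomorphically to $\operatorname{Re}s>0$. As $\lambda\to\infty$, it converges there to $\operatorname{erfc}\sqrt{\beta/s}$, uniformly on compact sets. Moreover,*
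$$D_{P,R_{\beta,\lambda}}(s)\le\operatorname{erfc}\sqrt{\beta/s}+o(1)(1+s) \tag{13}$$
*uniformly in real $s\ge0$, where the first term is read as $0$ at $s=0$.*

*Proof.* Take $x=\sqrt s$, and write $y=y_1+iy_2$, $r=1+\lambda^2s$, and $b=\beta\lambda^2$. Let $\phi_r(t)=(\pi r)^{-1/2}e^{-t^2/r}$. In the active state the output density is $f_s(y)=\phi_r(y_1)\phi_1(y_2)$, and $f_0$ is the noise density.

Let $\bar f$ be the output density in the active state when $x\sim P$. It is an average of
$$\pi^{-1}r'^{-1/2}\exp\big(-|y|^2\cos^2\vartheta/r'-|y|^2\sin^2\vartheta\big)$$
over a uniform angle $\vartheta$ and over values $r'\in[c\lambda^2,C\lambda^2]$. The mean of $e^{-|y|^2\sin^2\vartheta}$ is comparable to $1/(1+|y|)$. Hence
$$c\lambda^{-2}e^{-C|y|^2/\lambda^2}\le\bar f(y)\le\frac{C}{\lambda|y|}. \tag{14}$$

Put $\psi(t)=\log(1+e^t)+e^t\log(1+e^{-t})$. This function is holomorphic for $|\operatorname{Im}t|\le1$, and there $\psi(t)=(\operatorname{Re}t)_++O(1)$. We have $\log(f_0/(qf_s))=b+\frac12\log r-(1-r^{-1})y_1^2$. Expanding the divergence gives
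$$(\log\lambda)\,D_{P,R_{\beta,\lambda}}(s)=T_1-\tfrac12\log r-T_2+c_\lambda ,$$
where
$$T_1=\int f_s\,\psi\big(b+\tfrac12\log r-(1-r^{-1})y_1^2\big)\,dy,\qquad T_2=\int f_s\log\big(\pi\bar f+e^{b-|y|^2}\big)\,dy.$$
The constant $c_\lambda=-1-q^{-1}\int f_0\log(1+q\bar f/f_0)\,dy$ lies in $[-2,-1]$.

*Convergence.* Substituting $t=y_1\sqrt{1-r^{-1}}$, we get
$$T_1=\int\phi_{\lambda^2s}(t)\,\psi\big(b+\tfrac12\log r-t^2\big)\,dt .$$
This expression and $T_2$ are holomorphic in $\operatorname{Re}s>0$. On a compact subset of that half-plane, $|\phi_r(t)|$, $|\phi_{\lambda^2s}(t)|$, and $\lambda^2|\phi_r(t)-\phi_{\lambda^2s}(t)|$ are all at most $C\lambda^{-1}e^{-ct^2/\lambda^2}$. Also $\frac12\log r=\log\lambda+O(1)$ there. By (14),
$$\log\big(\pi\bar f+e^{b-|y|^2}\big)=\max\{-2\log\lambda,\,b-y_1^2\}+O\Big(1+y_2^2+\frac{y_1^2}{\lambda^2}+\log^+\frac{\lambda}{|y_1|}\Big).$$
These estimates give
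$$T_1=\int\phi_{\lambda^2s}(t)(b+\log\lambda-t^2)_+\,dt+O(1),$$
$$T_2=-2\log\lambda+\int\phi_{\lambda^2s}(t)(b+2\log\lambda-t^2)_+\,dt+O(1).$$
The difference of the two positive parts lies between $0$ and $\log\lambda$. It equals $\log\lambda$ for $t^2\le b$ and vanishes for $t^2\ge b+2\log\lambda$. After rescaling $t$ by $\lambda$, we conclude that
$$D_{P,R_{\beta,\lambda}}(s)\to1-\int_{t^2<\beta}\phi_s(t)\,dt=\operatorname{erfc}\sqrt{\beta/s},$$
uniformly on the compact set.

*Upper bound.* Let $s\ge0$ be real. From $\psi(t)\le t_++C$ and the lower bound in (14),
$$(\log\lambda)D_{P,R_{\beta,\lambda}}(s)\le C(1+s)+\int\phi_r(t)\Big[\max\{b-t^2,-\tfrac12\log r\}-\max\{b-t^2,-2\log\lambda\}\Big]dt .$$
Put $s'=s+\lambda^{-2}$. The bracket vanishes for $t^2\le b$, and it never exceeds $\log\lambda+\frac12\log^+(1/s')$. So the integral is at most
$$\big(\log\lambda+\tfrac12\log^+(1/s')\big)\operatorname{erfc}\sqrt{\beta/s'}\le(\log\lambda)\operatorname{erfc}\sqrt{\beta/s'}+C .$$
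The function $s\mapsto\operatorname{erfc}\sqrt{\beta/s}$ is uniformly continuous on $[0,\infty)$, and (13) follows. □

## 3.5 Stability of the Gaussian input

We return to arbitrary $m$ and $n$. We measure the distance of an input from $P_G$ by
$$\delta(P)=\int D\big(PW_{\delta_H}\,\|\,P_GW_{\delta_H}\big)\,d\mu_0(H).$$

**Lemma 3.5.** *Let $b$ be a real function on $X$ with $|b(x)|\le C(1+\|x\|^2)$. Suppose it extends holomorphically to a neighborhood of a strip $\|\eta\|\le\eta_0$ and satisfies the bound (11) there. Then there are $C$ and $c_1\in(0,1)$ such that*
$$\Big|\int b\,d(P-P_G)\Big|\le C\,\delta(P)^{c_1}\qquad\text{for all }P\in\mathscr P_\Gamma .$$

*Proof.* Write $\delta=\delta(P)$. Let $\hat P(\zeta)=\int e^{i\operatorname{Re}\zeta^*x}dP$, and let $h^*$ be the first row of $H$. Given $H$, the real part of the first output coordinate has characteristic function $\hat P(th)e^{-t^2/4}$. Pinsker's and Jensen's inequalities give
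$$\mathbb E\,|\hat P(th)-\hat P_G(th)|\le e^{t^2/4}\sqrt{2\delta}.$$
Take $t^2=T\ge1$. The density of $th$ is at least $(\pi T)^{-n}e^{-T}$ on $\|\zeta\|\le T$, so
$$\int_{\|\zeta\|\le T}|\hat P-\hat P_G|\,d\zeta\le Ce^{2T}\sqrt\delta. \tag{15}$$
If $\delta=0$ then $P=P_G$. Since $\int b\,dP$ is bounded on $\mathscr P_\Gamma$, we may assume that $\delta$ is positive and small.

For $r\ge1$, let $\chi_r$ be the indicator of the ball of radius $r$, convolved with the probability density proportional to $e^{-2\|x\|^2}$. Then $|\chi_r(\xi+i\eta)|\le e^{2\|\eta\|^2}\chi_r(\xi)$ and $\int e^{\|\xi\|^2}\chi_r\,d\xi\le Ce^{Cr^2}$. A shift of contour bounds the Fourier transform of $b\chi_r$ by $Ce^{Cr^2-\eta_0\|\zeta\|}$. Using (15) with $T=\frac18\log(1/\delta)$, we obtain
$$\Big|\int b\chi_r\,d(P-P_G)\Big|\le Ce^{Cr^2}\big(e^{2T}\sqrt\delta+e^{-\eta_0T/2}\big)\le Ce^{Cr^2}\delta^c .$$

The same estimate holds for $b_0=1+\|x\|^2$. Since $\int b_0\,dP\le\int b_0\,dP_G$, it follows that
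$$\int b_0(1-\chi_r)\,dP\le\int b_0(1-\chi_r)\,dP_G+Ce^{Cr^2}\delta^c .$$
The integral on the right is at most $Ce^{-cr^2}$. Altogether,
$$\Big|\int b\,d(P-P_G)\Big|\le Ce^{-cr^2}+Ce^{Cr^2}\delta^c.$$
Now take $r^2$ to be a small multiple of $\log(1/\delta)$. □

# 4 Capacity analysis

We now apply these tools to capacity-achieving measures. In both proofs we first make the Kuhn-Tucker function small on a shell. We then cancel it exactly, on the set of interest, by Theorem 3.1.

## 4.1 Single-antenna channels

**Theorem 4.1 (Universality).** *Let $P$ be a probability measure on $\mathbb C$ whose support is compact and does not contain $0$, and let $\Gamma=\int|x|^2dP$. The following are equivalent.*

a. *$P$ is circularly symmetric.*

b. *$P$ is the unique capacity-achieving measure in $\mathscr P_\Gamma$ of some channel $y=Hx+z$ with side information at the receiver.*

*The channel in (b) can be chosen so that $\mathbb E\,e^{c|H|^2}<\infty$ for some $c>0$.*

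*Proof.* The mutual information is invariant under rotations of $P$, so (b) implies (a).

Assume (a). Choose a closed shell $K$ and a cutoff $\chi\in\mathcal G(K,L_0)$, with $0\le\chi\le1$ and $\chi=1$ on the support of $P$. Let $b=D_{P,R_0+R_*}$. By Lemma 3.3, $b$ is real analytic for $s>0$. By Lemma A.1, there is $\kappa$ with $b(s)\le(\kappa-1)(1+s)$ for all $s\ge0$. Put
$$U(s)=\chi(s)\big(\kappa(1+s)-b(s)\big).$$

*Approximation.* We claim that there is a constant $L$ with the following property. For every $\delta>0$ there are numbers $\gamma_0\in\mathbb R$ and $\gamma_1>0$, and a finite nonnegative combination $R'$ of structures $R_{\beta,\lambda}$, such that the error
$$\mathcal E(s)=D_{P,R'}(s)-\big[\gamma_0+\gamma_1s+U(s)-\kappa(1+s)\big]$$
satisfies
$$\mathcal E(s)\le1+s\quad(s\ge0),\qquad\chi\mathcal E\in\mathcal G(K,L),\qquad\|\chi\mathcal E\|_1\le\delta. \tag{16}$$

In the variable $t=s/(1+s)$, the function $(1+s)^{1/2}U(s)$ satisfies (1) and has compact support in $(0,1)$. Convolve it with a narrow Gaussian. The result is entire, obeys the same derivative bounds, and is uniformly close to the original. Then replace it by a Taylor polynomial that is close to it on the disc $|t|\le2$. In this way we obtain functions
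$$\tilde U(s)=(1+s)^{-1/2}\,\Pi\big(s/(1+s)\big),\qquad\Pi\text{ a real polynomial},$$
that approximate $U$ uniformly on $[0,\infty)$ as closely as we wish. They satisfy (1) on $K$ with a fixed constant.

Let $T$ have the gamma law with shape $1/2$ and scale $1$. Then
$$\Pr(sT>\beta)=\operatorname{erfc}\sqrt{\beta/s},\qquad\mathbb E[2sT]=s,\qquad\mathbb E\big[(sT)^je^{-sT}\big]=\mathbb E[T^j]\,s^j(1+s)^{-j-1/2}.$$
So there is a polynomial $\Pi_1$ with $\mathbb E[\Pi_1(sT)e^{-sT}]=\tilde U(s)$. Put
$$\Theta(\beta)=2(\gamma_1-\kappa)\beta+\Pi_1(\beta)e^{-\beta},\qquad\gamma_0=\kappa-\Theta(0),$$
with $\gamma_1>0$ so large that $\Theta'\ge0$ on $[0,\infty)$. Then
$$\int_0^\infty\Theta'(\beta)\operatorname{erfc}\sqrt{\beta/s}\;d\beta=\mathbb E\,\Theta(sT)-\Theta(0)=\gamma_0+\gamma_1s+\tilde U(s)-\kappa(1+s).$$

Replace this integral by a finite sum
$$\sum_l\big(\Theta(\beta_l)-\Theta(\beta_{l-1})\big)\operatorname{erfc}\sqrt{\beta_l/s},\qquad0=\beta_0<\beta_1<\cdots.$$
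For real $s\ge0$, such a sum is at most the integral. As the partition becomes finer and longer, the sums converge to the integral uniformly on compact subsets of $\operatorname{Re}s>0$. Finally, replace each $\operatorname{erfc}\sqrt{\beta_l/s}$ by $D_{P,R_{\beta_l,\lambda}}(s)$ with $\lambda$ large. This defines $R'$.

By Lemma 3.4, the error caused by these two replacements can be made at most $\frac12(1+s)$ on $[0,\infty)$. It can also be made arbitrarily small on a fixed complex neighborhood of the range of $s$ on $K$. Cauchy's estimates, together with the properties of $\tilde U-U$, now give (16).

*Exact correction.* Take $\delta$ so small that Theorem 3.1 applies to $f=-\chi\mathcal E$, with $\alpha=1/2$ and $\varepsilon=1$. Let $R=R_0+R^f+R'$. Then
$$D_{P,R}(s)-\gamma_0-\gamma_1s=(1-\chi(s))\big(b(s)-\kappa(1+s)+\mathcal E(s)\big).$$
The right-hand side is nonpositive everywhere, and it vanishes on the support of $P$. By Lemma A.2(a), $P$ is the unique maximizer of $I(\cdot|R)$ over $\mathscr P_\Gamma$.

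It remains to divide $R$ by its total mass. The fading law is a finite mixture of $\mu_0$, of $\mu_*\le\mu_0$, of $\delta_0$, and of real Gaussian laws. It therefore has the stated moment. □

For example, the uniform measure on an annulus is capacity-achieving for some channel under an average power constraint alone. So is an input with uniform phase whose amplitude has the Cantor distribution on $[1,2]$.

## 4.2 Multiple antenna Rayleigh channels

We now keep the fading law fixed and choose only the side information. For an open shell $B$, let $\mathscr M(B)$ be the set of finite, positive, phase-invariant measures on $B$. We give it the weak\* topology of measures on $X$, which is metrizable.

**Theorem 4.2 (Local universality).** *Let $m,n\ge1$, $\Gamma>0$, and $\varepsilon_0>0$, and let $B$ be an open shell. Every neighborhood of $P_G|_B$ in $\mathscr M(B)$ contains a nonempty open set $\mathcal U$ with the following property. For each $\nu\in\mathcal U$ there is side information for the i.i.d. Rayleigh channel such that:*

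a. *with probability at least $1-\varepsilon_0$ the receiver knows $H$, and otherwise $Q_v$ is supported on at most $2n^2+3$ matrices;*

b. *the capacity-achieving measure $P_o\in\mathscr P_\Gamma$ is unique, and $P_o|_B=\nu$.*

*Proof.* For $0<\varepsilon\le\min\{\varepsilon_0,1/2\}$, let
$$R_\varepsilon=R[\mu_0-\varepsilon\mu_*]+\varepsilon R_* .$$
This structure has fading law $\mu_0$, so it has total mass one. It has $\frac12R_0$ as a summand.

Apply Lemma A.2(b) with the empty set in place of $B$. It gives a unique, phase-invariant maximizer $P_\varepsilon$ and multipliers $\gamma_0,\gamma_1\ge0$ such that
$$\rho_\varepsilon:=D_{P_\varepsilon,R_\varepsilon}-\gamma_0-\gamma_1\|x\|^2\le0,\qquad\gamma_0+\gamma_1\Gamma=I(P_\varepsilon|R_\varepsilon).$$
Moreover, $\rho_\varepsilon=0$ holds $P_\varepsilon$-a.e. The displayed identity shows that the multipliers are bounded uniformly in $\varepsilon$.

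*The function $\rho_\varepsilon$ is of smaller order than $\varepsilon$.* For fixed $H$, the function $D_{P_G,\delta_H}$ is a constant plus a nonnegative Hermitian form. By the unitary invariance of $\mu_0$, $D_{P_G,R_0}$ is a constant plus a nonnegative multiple of $\|x\|^2$. Also,
$$D_{P_G,R_\varepsilon}=D_{P_G,R_0}+\varepsilon b,\qquad b=D_{P_G,R_*}-D_{P_G,R[\mu_*]}.$$
By Lemmas 3.3 and A.1, $b$ satisfies the hypotheses of Lemma 3.5. So (19) gives, for every $P\in\mathscr P_\Gamma$,
$$I(P|R_\varepsilon)-I(P_G|R_\varepsilon)\le C\varepsilon\,\delta(P)^{c_1}-\tfrac12\delta(P)\le C\varepsilon^{\kappa},\qquad\kappa=\frac1{1-c_1}>1 .$$
The left-hand side is nonnegative for $P=P_\varepsilon$. Hence $\delta(P_\varepsilon)\to0$ as $\varepsilon\to0$, and (15) together with compactness shows that $P_\varepsilon\to P_G$. A second use of (19) gives
$$\int|\rho_\varepsilon|\,dP_G=I(P_\varepsilon|R_\varepsilon)-\int D_{P_\varepsilon,R_\varepsilon}\,dP_G\le I(P_\varepsilon|R_\varepsilon)-I(P_G|R_\varepsilon)\le C\varepsilon^\kappa .$$

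Fix a closed shell $K$ and a cutoff $\chi\in\mathcal G(K,L_0)$, with $0\le\chi\le1$ and $\chi=1$ on $B$. The density of $P_G$ is bounded below on $K$, so $\|\chi\rho_\varepsilon\|_1\le C\varepsilon^\kappa$. By Lemma 3.3 there is a constant $L$, independent of $\varepsilon$, such that
$$\chi\cdot\big(D_{P,R_\varepsilon}-\gamma_0'-\gamma_1'\|x\|^2\big)\in\mathcal G(K,L)$$
whenever $P\in\mathscr P_\Gamma$ is phase-invariant and $|\gamma_0'-\gamma_0|,|\gamma_1'-\gamma_1|\le1$.

Choose $\alpha\in(1/\kappa,1)$, and let $C_1$ be the constant of Theorem 3.1. We now fix $\varepsilon$ so small that
$$C_1\|\chi\rho_\varepsilon\|_1^\alpha<\varepsilon. \tag{17}$$
Since $P_\varepsilon\to P_G$ and $P_G(\partial B)=0$, we may impose two more requirements. The measure $\nu_\varepsilon=P_\varepsilon|_B$ lies in the interior of the given neighborhood. The measure $P_\varepsilon$ gives positive mass to two disjoint open shells outside $B$.

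*Prescribing the input on $B$.* The last requirement implies $\nu_\varepsilon(B)<1$ and $\int\|x\|^2d\nu_\varepsilon<\Gamma$. For $\nu$ near $\nu_\varepsilon$, let $P^\nu$ be the maximizer of $I(\cdot|R_\varepsilon)$ subject to $P|_B=\nu$. Let $\gamma_0^\nu,\gamma_1^\nu$ be multipliers given by Lemma A.2(b), and put
$$\rho^\nu=D_{P^\nu,R_\varepsilon}-\gamma_0^\nu-\gamma_1^\nu\|x\|^2 .$$
We claim that $P^\nu\to P_\varepsilon$ and $(\gamma_0^\nu,\gamma_1^\nu)\to(\gamma_0,\gamma_1)$ as $\nu\to\nu_\varepsilon$.

Fix $t\in(0,1)$. For $\nu$ close to $\nu_\varepsilon$, the measure $\nu+(1-t)P_\varepsilon|_{X\setminus B}$ has mass less than $1$ and second moment less than $\Gamma$. Placing the missing mass at the origin makes it feasible. Let $\nu\to\nu_\varepsilon$ and then $t\to0$. By the continuity of $I$,
$$\liminf I(P^\nu|R_\varepsilon)\ge I(P_\varepsilon|R_\varepsilon).$$
Compactness and the uniqueness of $P_\varepsilon$ then give $P^\nu\to P_\varepsilon$.

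By (20), the multipliers remain bounded. Let $(\bar\gamma_0,\bar\gamma_1)$ be a limit point, and put $\bar\rho=D_{P_\varepsilon,R_\varepsilon}-\bar\gamma_0-\bar\gamma_1\|x\|^2$. Then $\bar\rho\le0$ outside $B$. Passing to the limit in (20), we find
$$\int_{X\setminus B}\bar\rho\,dP_\varepsilon=\bar\gamma_1\Big(\Gamma-\int\|x\|^2dP_\varepsilon\Big)\ge0 .$$
Hence $\bar\rho=0=\rho_\varepsilon$ holds $P_\varepsilon$-a.e. outside $B$. This happens at two different values of $\|x\|$, so $(\bar\gamma_0,\bar\gamma_1)=(\gamma_0,\gamma_1)$. The claim is proved.

By Lemma A.1, $\rho^\nu\to\rho_\varepsilon$ uniformly on $K$. So there is an open neighborhood $\mathcal U$ of $\nu_\varepsilon$, inside the given neighborhood, on which $\chi\rho^\nu\in\mathcal G(K,L)$ and (17) holds with $\rho^\nu$ in place of $\rho_\varepsilon$.

*Exact correction.* Let $\nu\in\mathcal U$. Apply Theorem 3.1 to $f=-\chi\rho^\nu$, and set
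$$R=R[\mu_0-\varepsilon\mu_*]+R^f .$$
The fading law is still $\mu_0$. The mass of $R^f$ is at most $\varepsilon$, and its lists have $N+1=2n^2+3$ entries, so (a) holds. Finally,
$$D_{P^\nu,R}-\gamma_0^\nu-\gamma_1^\nu\|x\|^2=(1-\chi)\rho^\nu .$$
This function vanishes on $B$. Outside $B$, it is nonpositive and vanishes $P^\nu$-a.e. By Lemma A.2(a), $P^\nu$ is the unique capacity-achieving measure, which proves (b). □

An open set meets every dense class of measures. This has the following consequence.

**Corollary 4.1.** *For all $m,n\ge1$, $\Gamma>0$, and $\varepsilon_0>0$ there is an open shell $B$ with the following property. Each of the cases below occurs for the i.i.d. Rayleigh channel, with side information as in Theorem 4.2(a) and with $P_o(B)>1-\varepsilon_0$.*

a. *$P_o|_B$ is carried by finitely many circles $\{e^{i\phi}x\}$.*

b. *$P_o|_B$ has a smooth positive density.*

c. *Under $P_o|_B$, the norm $\|x\|$ has a singular continuous distribution.*

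d. *The support of $P_o$ has an interior point, but omits a nonempty open subset of $B$.*

*Proof.* Choose $B$ with $P_G(B)>1-\varepsilon_0$, and apply Theorem 4.2 to the neighborhood $\{\nu:\nu(B)>1-\varepsilon_0\}$. Measures as in (a) are dense in $\mathscr M(B)$. Spreading each circle radially according to a narrow Cantor measure gives a dense class as in (c). Replacing each circle by a narrow smooth bump gives a dense class for (d). Adding a small multiple of Lebesgue measure to the latter gives a dense class as in (b). Each of these classes meets $\mathcal U$. □

Case (d) shows that the analyticity hypothesis in [1, Prop. 4.3] cannot be dropped, even for Rayleigh fading.

# 5 Conclusion

We have shown that Gaussian noise and an average power constraint do not determine the type of the capacity-achieving measure when the side information is arbitrary. For single-antenna channels, circular symmetry characterizes the unique optimal inputs among measures with compact support away from the origin. For i.i.d. Rayleigh channels, side information that is imperfect with arbitrarily small probability already realizes an open set of phase-invariant measures on any shell. A discreteness theorem for these channels must therefore use the form of the conditional laws $Q_v$, and not merely the fading law and the fact that the CSI is imperfect.

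The side information here is specially constructed. Our results do not decide whether the support is discrete in the jointly Gaussian multiple antenna models of [2]. We also leave open which measures are optimal when the support is unbounded or contains the origin, and whether Theorem 4.1 holds with several transmit antennas.

# Appendix

# A Preliminaries

The facts in this appendix are standard in substance; compare [1, Secs. 3 and 4]. We prove the first two in the form that we use.

## A.1 Continuity

Let $m_2(Q)=\int\|H\|^2dQ$. For $P\in\mathscr P_\Gamma$, Jensen's inequality gives
$$\pi^{-m}\exp\big(-2\|y\|^2-2m_2(Q)\Gamma\big)\le f_{P,Q}(y)\le\pi^{-m}. \tag{18}$$

**Lemma A.1.** *Let $R$ be a structure. For $P\in\mathscr P_\Gamma$, we have $0\le D_{P,R}(x)\le2m_2(\mu_R)(\|x\|^2+\Gamma)$. The function $D_{P,R}(x)$ is jointly continuous on $\mathscr P_\Gamma\times X$, and $I(\cdot|R)$ is continuous on $\mathscr P_\Gamma$. For $P,P'\in\mathscr P_\Gamma$,*
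$$I(P'|R)=\int D_{P,R}\,dP'-\int D\big(P'W_{Q_v}\,\|\,PW_{Q_v}\big)\,dR. \tag{19}$$
*If a positive multiple of $R_0$ is a summand of $R$, then the last integral is positive unless $P'=P$.*

*Proof.* By the convexity of divergence, $D_{P,Q}(x)\le\iint\|H(x-x')\|^2dQ\,dP(x')$. This gives the bound. By dominated convergence, it then suffices to prove continuity for a single law $Q$.

If $P_j\to P$, then $f_{P_j,Q}\to f_{P,Q}$ locally uniformly. By (18), the cross entropy $A_{P,Q}(x)=-\mathbb E\log f_{P,Q}(Hx+z)$ is therefore jointly continuous.

The densities $f=f_{P_j,Q}$ are bounded and have bounded second moments. For small $t>0$ we have $|f\log f|\le Cf^{1-t}$. By Hölder's inequality, $\int_{\|y\|>r}f^{1-t}dy\to0$ as $r\to\infty$, uniformly in $j$. Hence $\mathsf h(f_{P,Q})$ is continuous in $P$. The same argument shows that $\mathsf h(f_Q(\cdot|x))$ is continuous in $x$, so $D_{P,Q}(x)$ is jointly continuous. The entropy $\mathsf h(f_Q(\cdot|x))$ is $O(\log(2+\|x\|))$, so its integral is continuous on $\mathscr P_\Gamma$. This proves the continuity of $I$.

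Identity (19) is the chain rule for divergence. Suppose its last term vanishes and $R$ contains a positive multiple of $R_0$. Then the output laws under $P$ and $P'$ agree for almost every $H$. So the characteristic functions of $P$ and $P'$ agree almost everywhere, and $P=P'$. □

## A.2 Kuhn-Tucker conditions

**Lemma A.2.** *Let $R$ have a positive multiple of $R_0$ as a summand. Given $P\in\mathscr P_\Gamma$, $\gamma_0\in\mathbb R$, and $\gamma_1\ge0$, write $\rho=D_{P,R}-\gamma_0-\gamma_1\|x\|^2$.*

a. *Suppose that $\rho\le0$ on $X$, that $\rho=0$ $P$-a.e., and that $\gamma_1(\Gamma-\int\|x\|^2dP)=0$. Then $P$ is the unique maximizer of $I(\cdot|R)$ over $\mathscr P_\Gamma$.*

b. *Let $B$ be an open shell or the empty set. Let $\nu$ be a phase-invariant measure on $B$ with $\nu(B)<1$ and $\int\|x\|^2d\nu<\Gamma$. Then $I(\cdot|R)$ has a unique maximizer $P$ over $\{P\in\mathscr P_\Gamma:P|_B=\nu\}$, and $P$ is phase-invariant. There are $\gamma_0,\gamma_1\ge0$ such that $\rho\le0$ on $X\setminus B$, $\rho=0$ $P$-a.e. on $X\setminus B$, $\gamma_1(\Gamma-\int\|x\|^2dP)=0$, and*
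$$\gamma_0\big(1-\nu(B)\big)+\gamma_1\Big(\Gamma-\int\|x\|^2d\nu\Big)=I(P|R)-\int D_{P,R}\,d\nu. \tag{20}$$

*Proof.* (a) For $P'\ne P$, (19) gives $I(P'|R)<\int D_{P,R}\,dP'\le\gamma_0+\gamma_1\Gamma=I(P|R)$.

(b) The feasible set is nonempty, convex, compact, and invariant under rotations. For $P_t=(1-t)P+tP'$ we have
$$I(P_t|R)=(1-t)\int D_{P_t,R}\,dP+t\int D_{P_t,R}\,dP' .$$
Together with (19), this shows that $I$ is strictly concave. So the maximizer $P$ exists, is unique, and is phase-invariant. For feasible $P'$, the same two identities give $\int D_{P_t,R}\,dP'\le I(P|R)$. Letting $t\to0$, we obtain
$$\int D_{P,R}\,dP'\le\int D_{P,R}\,dP .$$

For $t\ge0$, let $J(t)$ be the supremum of $\int D_{P,R}\,d\pi$ over probability measures $\pi$ on $X\setminus B$ with second moment at most $t$. The function $J$ is finite, concave, and nondecreasing. Put
$$t_0=\frac{\Gamma-\int\|x\|^2d\nu}{1-\nu(B)}>0.$$
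By the last inequality, $J(t_0)$ is attained by the normalized restriction $\pi_0$ of $P$ to $X\setminus B$.

Let $\gamma_0+\gamma_1t$ be a supporting line of $J$ at $t_0$, so that $\gamma_1\ge0$. Point masses give $\rho\le0$ on $X\setminus B$, and $x=0$ gives $\gamma_0\ge0$. Finally,
$$J(t_0)=\int D_{P,R}\,d\pi_0\le\gamma_0+\gamma_1\int\|x\|^2d\pi_0\le\gamma_0+\gamma_1t_0=J(t_0).$$
Equality holds throughout, which gives the remaining assertions. □

## A.3 Gevrey functions

Functions satisfying (1) form the Gevrey class of order $5/4$. We use the following facts [16, Ch. 1]. In each of them, the resulting constants depend only on the given constants and sets.

1. The class is closed under products and under composition with real analytic maps, on compact sets.
2. A bounded holomorphic function on a complex neighborhood of a compact set satisfies (1) on that set.
3. Every compact subset of an open set admits a cutoff in the class, with values in $[0,1]$. For shells the cutoff can be taken radial.
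4. A compactly supported $f$ in the class has $|\hat f(\zeta)|\le Ce^{-c|\zeta|^{4/5}}$.

Combining the last fact with $|\hat f|\le\|f\|_1$ gives, for $0<\alpha<1$,
$$|\hat f(\zeta)|\le C\|f\|_1^\alpha\,e^{-c(1-\alpha)|\zeta|^{4/5}},\qquad\|f\|_\infty\le C_\alpha\|f\|_1^\alpha. \tag{21}$$
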